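# The cost of low cardinality in semidefinite programming for community detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Locale algorithm of Wang and Kolter approaches the semidefinite relaxation of modularity through nonnegative unit vectors with at most $k$ nonzero entries. On small networks, a small $k$ comes close to the semidefinite optimum and $k=n$ reaches it. We determine how close such embeddings can come on large random regular graphs. For fixed $d\ge 3$, with high probability, the best cardinality-$k$ embedding of a random $d$-regular graph on $n$ nodes misses the semidefinite optimum by
$$(1+o(1))\,\frac{\pi^2\sqrt{d-1}}{d\,\log_{d-1}^2\min(k,n)},$$
where $o(1)$ vanishes as $\min(k,n)\to\infty$. Thus a small accuracy $\Delta$ requires cardinality $\exp(\Theta(1/\sqrt\Delta))$, and no cardinality closes the gap. We also show that these graphs are essentially the hardest to sparsify. For large $k$, the cardinality constraint costs at most $21.02/\ln^2k$ on every graph, relative to unrestricted nonnegative embeddings, and at least $21.01/\ln^2k$ on large random $63$-regular graphs.

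## 1 Introduction

Modularity [2] scores a partition of a network by comparing the edges inside its parts with a random baseline. The common heuristics for maximizing it move one node at a time and can stall early. Wang and Kolter [1] improved these moves by letting each node hold weights in up to $k$ communities. Their Locale algorithm performs coordinate ascent over these *low-cardinality embeddings*, and one sweep takes time nearly linear in $k$.

As $k$ grows, the best embedding moves from the best partition toward the optimum of a semidefinite program (SDP). On three small networks, Wang and Kolter report that $k=8$ is within $10^{-4}$ of this optimum and that $k=n$ attains it. They propose sparsity as a substitute for low rank in scaling up SDPs. For the max-cut SDP, rank $k$ is known to lose only $O(1/k)$ [3, 4]. It is natural to ask for a similar guarantee in terms of cardinality.

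In this paper, we show that the loss is of order $1/\log^2k$, and that it occurs on almost every regular graph. Our first contribution is the exact leading term of the gap between the SDP and the best cardinality-$k$ embedding on random regular graphs of fixed degree. It holds simultaneously for all large $k$, including $k=\infty$. Since it concerns global optima, it applies to every initialization, update order and running time. The main step is a sharp bound on the Rayleigh quotient of a *nonnegative* vector in a random regular graph.

Our second contribution is a procedure that reduces any nonnegative embedding of any graph to cardinality $k$, at a loss of $O(1/\log^2k)$. For each degree from $3$ to $63$, its guarantee matches the loss on random regular graphs, including the leading constant.

The results are asymptotic, and we do not compute how large $k$ and $n$ must be. They are consistent with the experiments of [1], and show that the accuracy seen there cannot become a general guarantee polynomial in $1/k$.

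## 2 Background and related work

**Notation.** A graph $G$ has node set $[n]$, edge set $E$, adjacency matrix $A=(a_{ij})$, degrees $d_i$ and total edge weight $m$. The second largest eigenvalue of $A$ is $\lambda_2$, and $E(S)$ is the set of edges inside $S$. We write $\|v\|$ for the Euclidean norm and $\operatorname{card}(v)$ for the size of the support. For $f\in\mathbb R^n$ indexed by nodes, $|f|_p=(\frac1n\sum_i|f_i|^p)^{1/p}$ is the *averaged* norm. We fix $d\ge3$ and set
$$q=d-1,\qquad \rho=\rho_d=\frac{2\sqrt q}{d},\qquad \kappa=\kappa_d=\frac{\pi^2\rho}{2}.$$
Constants $C$ and those in $O(\cdot)$ may depend on $d$. The graph $G_{n,d}$ is uniform among simple $d$-regular graphs. "With high probability" (whp) refers to $n\to\infty$ with $dn$ even.

**Low-cardinality embeddings.** An *embedding* is a matrix $V$ whose columns $v_1,\dots,v_n$ are nonnegative unit vectors of any finite dimension. Its modularity is
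$$Q(V)=\frac1{2m}\sum_{ij}\Big[a_{ij}-\frac{d_id_j}{2m}\Big]v_i^Tv_j .$$
Let $Q_k(G)$ be the supremum of $Q(V)$ subject to $\operatorname{card}(v_i)\le k$ for all $i$, and let $Q_\infty(G)$ be the supremum without this constraint. Replacing $V^TV$ by any $X$ with $X\succeq0$, $X\ge0$ entrywise and unit diagonal defines $Q_{\rm SDP}(G)$. Then
$$Q_1\le Q_2\le\dots\le Q_\infty\le Q_{\rm SDP},$$
and $Q_1$ is the maximum modularity of a partition.

**Semidefinite and copositive programming.** Rounding algorithms bound $Q_{\rm SDP}-Q_1$ by $0.42084$ [5], recently improved to $0.3790$ [6]. These bounds do not improve with $k$. The value $Q_\infty$ is a completely positive program, and its cone differs from that of the SDP once $n\ge5$ [7]. When the entrywise constraints are absent, a rank constraint has worst-case relative loss $\Theta(1/k)$ for positive semidefinite objectives [3], and an $O(1/k)$ guarantee extends to local maxima [4]. We know of no published rate for the cardinality constraint.

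**Random regular graphs.** The value $Q_1(G_{n,d})$ is studied in [8, 9]. The spectral bound used in [8] extends to every $k$ and gives $\rho+o(1)$. Montanari and Sen [10] showed that the SDP without entrywise constraints attains this bound asymptotically. Our gap lies in the next-order term, so we need the following consequence of Huang, McKenzie and Yau [11, Theorem 1.1]:
$$\lambda_2(G_{n,d})\le2\sqrt q+n^{-1/2}\quad\text{whp}.\tag{1}$$
The earlier error term $n^{-c}$ of Huang and Yau [12] would serve equally well for the gap. We also use that an event holding whp in the configuration model holds whp in $G_{n,d}$ [13].

**Eigenvalues of tree-like graphs.** The second-order term for balls in a regular tree appears in Friedman's refinement of the Alon–Boppana bound [14]. Our Proposition 3 adapts that construction. Pruss [15] proved a Faber–Krahn inequality on the tree itself. Hayes [16] bounded spectral radii through edge orientations, and Ganguly, McKenzie, Mohanty and Srivastava [17] bounded them for sparse subgraphs of random regular graphs up to a factor $1+\delta$. We need the exact second-order term, for vectors whose support may be the whole graph.

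**Borrowed techniques.** Appendix A uses the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [18]. Lemma 11 is a form of IMS localization [19]. Section 4 uses shared randomness as in correlated rounding [20]. Its scale-invariant weights and sine window resemble constructions for entanglement embezzlement [21, 22].

## 3 The cardinality gap on random regular graphs

In this section, we state the main result and describe its three ingredients: the SDP value, a good embedding, and a matching bound on all embeddings.

**Theorem 1.** *Fix $d\ge3$ and $\varepsilon>0$. There is $k_0$ such that whp $G=G_{n,d}$ satisfies, for all $k_0\le k\le\infty$ at once,*
$$\frac{(1-\varepsilon)\,\kappa}{\log_q^2\min(k,n)}\;\le\;Q_{\rm SDP}(G)-Q_k(G)\;\le\;\frac{(1+\varepsilon)\,\kappa}{\log_q^2\min(k,n)} .$$

The proof is in Appendix D. If $n\to\infty$ and then $\Delta\to0$, the least cardinality achieving accuracy $\Delta$ is $q^{(1+o(1))\sqrt{\kappa/\Delta}}$. Taking $k=\infty$ shows that the completely positive and semidefinite values differ on almost every $d$-regular graph.

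### 3.1 The value of the semidefinite relaxation

Requiring $X$ to be entrywise nonnegative costs only a polynomially small amount.

**Proposition 2.** *For fixed $d\ge3$, whp $Q_{\rm SDP}(G_{n,d})=\rho+O(n^{-1/600})$.*

The proof is in Appendix A. It takes a polynomial in $A$ concentrated near the spectral edge and shows that almost all of its rows are nearly nonnegative.

**Comparison with low rank.** The Johnson–Lindenstrauss lemma [23] approximates an optimal $X$, entrywise within $\delta$, by a Gram matrix $Y$ of unit vectors in dimension $O(\delta^{-2}\log n)$. The matrix $(Y+\delta\mathbf 1\mathbf 1^T)/(1+\delta)$ is feasible for the SDP and loses at most $6\delta$. Take $\delta=\kappa/(12\log_q^2n)$. By Theorem 1, whp a feasible matrix of rank $O(\log^5n)$ beats every nonnegative embedding of $G_{n,d}$, whatever its cardinality.

### 3.2 An embedding with one community per node

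A good embedding places one community around each node, with weights that depend on the distance in the universal cover.

**Proposition 3.** *Let $G$ be any simple $d$-regular graph with $d\ge3$, and let $R\ge1$ be an integer with $3q^R\le k$. Then*
$$Q_k(G)\ge\rho\cos\frac{\pi}{R+2}-\frac{3q^R}{n}.$$

The proof is in Appendix B.

### 3.3 A spectral inequality for nonnegative vectors

Row $t$ of an embedding is a nonnegative vector $f^t\in\mathbb R^n$ describing one community. Define the *deficit* and the *spread* of a nonzero $f\ge0$ by
$$\mathcal D(f)=\rho|f|_2^2-\frac2{dn}\sum_{ij\in E}f_if_j+|f|_1^2,\qquad s(f)=\frac{\operatorname{card}(f)\max_if_i^2}{\sum_if_i^2}\in[1,n],$$
and put $\mathcal D(0)=0$. Since $\sum_t|f^t|_2^2=1$, a $d$-regular graph satisfies
$$\rho-Q(V)=\sum_t\mathcal D(f^t).\tag{2}$$
We call $G$ *locally sparse* if every nonempty $S\subseteq[n]$ has
$$|E(S)|\le\Big(1+\frac{8d}{\ln(\mathrm en/|S|)}\Big)|S|.\tag{3}$$

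**Theorem 4.** *For $d\ge3$ and $\varepsilon>0$ there is $L_0\ge1$ with the following property. Let $L\ge L_0$, and let $G$ be a simple, locally sparse $d$-regular graph with $\lambda_2/d\le\rho+L^{-3}$. Then every nonzero $f\ge0$ with $s(f)\le q^L$ satisfies*
$$\mathcal D(f)\ge(1-\varepsilon)\frac{\kappa}{L^2}|f|_2^2 .$$

The proof is in Appendix C, and the idea is as follows. On a tree, a vector with small deficit must drop by a factor near $\sqrt q$ from parent to child. Its squared mass is therefore passed from one scale of values to the next. Only about $L$ scales are available, which produces the Dirichlet eigenvalue $\pi^2/L^2$ of an interval.

The difficulty is the cycles. Even for a set of size $\sqrt n$, condition (3) allows a fraction of order $1/\log n$ of surplus edges, while the deficit we want has order $1/\log^2n$. We show that the surplus edges recover only an arbitrarily small fraction of what the vector has already lost on the remaining edges, up to a multiple of $|f|_1^2$. A localization argument then removes that last term.

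**Connection to Faber–Krahn inequalities.** A vector supported on $S$ has $s(f)\le|S|$ and $|f|_1^2\le(|S|/n)|f|_2^2$. Apply Theorem 4 to the Perron vector of an induced subgraph of $G_{n,d}$. Whp, every $S$ with $|S|\le n/\ln^3n$ induces a graph of spectral radius at most
$$2\sqrt q\,\Big(1-\frac{(1-o(1))\pi^2}{2\log_q^2|S|}\Big),$$
where $o(1)$ vanishes as $|S|\to\infty$. This matches a ball of the same volume in the tree.

## 4 Sparsifying embeddings of arbitrary graphs

In this section, we show that no graph loses much more than a random regular graph. Define
$$H(x)=x\operatorname{arcosh}^2(1/x)\quad(0<x\le1),\qquad H(0)=0 .$$

**Theorem 5.** *For all sufficiently large $k$ and any nonnegative unit vectors $v_1,\dots,v_n$, there are random nonnegative unit vectors $u_1,\dots,u_n$ of cardinality at most $k$ such that, for all $i,j$,*
$$v_i^Tv_j-\frac{2\pi^2H(v_i^Tv_j)}{\ln^2k}-\varepsilon_k\;\le\;\mathbb E\,u_i^Tu_j\;\le\;v_i^Tv_j+\varepsilon_k .$$
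*Here $\varepsilon_k=O(\ln\ln k/\ln^3k)$ depends only on $k$.*

Since $\operatorname{arcosh}(1/\rho_d)=\frac12\ln q$, the main loss at inner product $\rho_d$ is exactly $\kappa_d/\log_q^2k$, the quantity in Theorem 1.

**Corollary 6.** *Consider all graphs with nonnegative edge weights and $m>0$.*

*(a) Fix $3\le d\le63$ and $\varepsilon>0$. There are $\delta>0$ and $k_0$ such that, for $k\ge k_0$, every graph with $Q_\infty\ge\rho_d-\delta$ has*
$$Q_\infty-Q_k\le(1+\varepsilon)\,\kappa_d/\log_{d-1}^2k .$$
*For each fixed $k\ge k_0$, whp $G_{n,d}$ is such a graph and has $Q_\infty-Q_k\ge(1-\varepsilon)\kappa_d/\log_{d-1}^2k$.*

*(b) For all sufficiently large $k$,*
$$\frac{21.01}{\ln^2k}\le\sup_G\big(Q_\infty(G)-Q_k(G)\big)\le\frac{21.02}{\ln^2k}.$$

Both proofs are in Appendix E. For general graphs the comparison is with $Q_\infty$. We claim no such bound against $Q_{\rm SDP}$.

## 5 Conclusion

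We have found the leading term of the gap between low-cardinality embeddings and the modularity SDP on random regular graphs of fixed degree. The gap decays as $1/\log^2k$ and stops at order $1/\log^2n$. Against unrestricted nonnegative embeddings, $1/\log^2k$ is also the worst-case rate over all graphs. Two questions remain: whether the Locale iterates reach the optimal leading term, and what happens on sparse random graphs with unequal degrees.

## 6 Broader impact

This work is theoretical. It shows that the SDP value can stay out of reach of a globally optimal embedding, so a remaining gap need not indicate a failure of the optimizer. It makes no claim about the quality of the partitions obtained after rounding.

## A Proof of Proposition 2

A feasible $X$ has trace $n$, so $Q_{\rm SDP}\le\max(\lambda_2,0)/d$. With (1), this gives the upper bound.

For the lower bound we work in the configuration model, which pairs $dn$ half-edges uniformly at random. A loop adds $2$ to the diagonal of $A$. We use the Markov brothers' inequality: a polynomial $g$ of degree at most $D$ satisfies $\max_I|g'|\le(2D^2/|I|)\max_I|g|$ on any interval $I$.

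**Transfer from the tree.** For a multigraph $\Gamma$, let
$$\hom(\Gamma,G)=\sum_{\phi:V(\Gamma)\to[n]}\ \prod_{xy\in E(\Gamma)}a_{\phi(x)\phi(y)}.$$
The following lemma applies the method of [18].

**Lemma 7.** *Let $\Phi$ be a fixed linear combination of the quantities $\hom(\Gamma,G)/n$ over connected $\Gamma$ with at most $D$ edges, where $D\ge1$. Suppose $|\Phi|\le B$ on all $d$-regular multigraphs. Then $\mathbb E\Phi$ has a limit $\Phi_\infty$ as $n\to\infty$, and $|\mathbb E\Phi-\Phi_\infty|\le33BD^4/n$ for $n\ge8D^2$.*

*Proof.* Write each $a_{ij}$ as a sum of indicators that two half-edges are paired. Group the terms of $\hom(\Gamma,G)$ by which nodes of $\Gamma$ have the same image and by the indices of the half-edges used. A consistent group with $v$ distinct nodes and $u\le D$ distinct pairs has expectation
$$\frac{n(n-1)\cdots(n-v+1)}{\prod_{j=1}^u(dn-2j+1)},$$
and connectivity gives $v\le u+1$. With $t=1/n$, it follows that $\mathbb E\Phi=g(t)/g_0(t)$, where $g$ is a polynomial of degree at most $D$ and $g_0(t)=\prod_{j=1}^D(1-(2j-1)t/d)$.

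Let $N=8D^2$ and $I=[0,1/N]$. On $I$ we have $1-D^2t\le g_0(t)\le1$. Hence $|g(1/n)|\le B$ for all even $n\ge N$. Every point of $I$ is within $1/N^2$ of such a point $1/n$, so
$$\max_I|g|\le B+N^{-2}\cdot2D^2N\max_I|g|=B+\tfrac14\max_I|g| .$$
Thus $\max_I|g|\le2B$ and $\max_I|g'|\le32BD^4$. Finally $\Phi_\infty=g(0)$, and
$$|\mathbb E\Phi-g(0)|\le B(1-g_0(t))+|g(t)-g(0)|\le33BD^4t.\qquad\square$$

**A kernel on the tree.** We recall standard facts about the $d$-regular tree $T$ [24]. Its spheres have sizes $N_0=1$ and $N_\ell=dq^{\ell-1}$. There are polynomials $P_\ell$ of degree $\ell$ such that $P_\ell(A)$ counts nonbacktracking walks of length $\ell$ in any $d$-regular multigraph. In particular, $P_\ell(A)$ is symmetric and nonnegative with row sums $N_\ell$. The $P_\ell$ are orthogonal, with squared norms $N_\ell$, for the probability measure
$$\sigma(\mathrm d\lambda)=\frac{d\sqrt{4q-\lambda^2}}{2\pi(d^2-\lambda^2)}\,\mathrm d\lambda\quad\text{on }[-2\sqrt q,2\sqrt q].$$
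On this interval,
$$|P_\ell|/N_\ell\le\zeta_\ell:=P_\ell(2\sqrt q)/N_\ell=\Big(1+\frac{q-1}{q+1}\ell\Big)q^{-\ell/2}\le1 .$$

Let $M=\lceil n^{1/100}\rceil$ and $R=\lceil\log_qM\rceil$. Define
$$p(\lambda)=Z^{-1}\Big(1-\frac{(\lambda-2\sqrt q)^2}{4d^2}\Big)^M,$$
where $Z$ is chosen so that $\int p\,\mathrm d\sigma=1$. Integrating within $M^{-1/2}$ of the right endpoint gives $Z=\Omega(M^{-3/4})$. Hence $0\le p\le O(M)$ on $[-d,d]$, and
$$\int(2\sqrt q-\lambda)\,p\,\mathrm d\sigma\le CM^{3/4}\int_0^\infty x^{3/2}\mathrm e^{-Mx^2/(4d^2)}\mathrm dx=O(M^{-1/2}).$$
Expand $p=\sum_\ell c_\ell P_\ell$, so that $c_\ell=N_\ell^{-1}\int pP_\ell\,\mathrm d\sigma$. Then $c_0=1$ and $|c_\ell|\le\zeta_\ell$. The Markov brothers' inequality for $P_\ell$ gives $c_\ell=\zeta_\ell(1-O(\ell^2M^{-1/2}))$. For large $n$, therefore, $c_\ell\ge0$ for all $\ell\le R$, and $c_1=\rho-O(M^{-1/2})$.

**A feasible matrix.** Let $p_1=\sum_{\ell>R}c_\ell P_\ell$ and
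$$\Phi(G)=\frac1n\sum_i\Big[(p(A)_{ii}-1)^4+\sum_jp_1(A)_{ij}^4\Big].$$
On every $d$-regular multigraph, $\|p_1(A)\|\le\|p(A)\|+\sum_{\ell\le R}N_\ell=O(M)$. Holding $p$ and $p_1$ fixed, Lemma 7 applies with $B=O(M^4)$ and $D=8M+4$. The configuration model converges locally to $T$, so
$$\Phi_\infty=\sum_{\ell>R}N_\ell c_\ell^4=O(R^4/M).$$
With $\delta=M^{-1/6}$, we get $\mathbb E\Phi=O(R^4/M+M^8/n)=o(\delta^5)$. Thus whp $\Phi\le\delta^5$, also in $G_{n,d}$.

Call node $i$ *bad* if its bracket in $\Phi$ exceeds $\delta^4$. There are at most $\delta n$ bad nodes. Every other node has $p(A)_{ii}\le1+\delta$, and $p(A)_{ij}\ge c_1a_{ij}-\delta$ for all $j$.

Start from the positive semidefinite matrix $(p(A)+\delta\mathbf 1\mathbf 1^T)/(1+2\delta)$. Set the rows and columns of bad nodes to zero, and then raise every diagonal entry to $1$. The resulting $X$ is feasible. On at least a $1-2\delta$ fraction of the edges its entry is at least $c_1/(1+2\delta)$. The average of all its entries is at most $\delta+O(M/n)$. Its value is therefore at least $\rho-O(\delta)$. $\square$

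## B Proof of Proposition 3

For $0\le\ell\le R$, let $\xi_\ell=\sqrt{2/(R+2)}\,\sin\frac{\pi(\ell+1)}{R+2}$. Then $\sum_\ell\xi_\ell^2=1$ and $\sum_{\ell<R}\xi_\ell\xi_{\ell+1}=\cos\frac\pi{R+2}$. Root the tree $T$, and let $\phi$ equal $\xi_\ell/\sqrt{N_\ell}$ at depth $\ell\le R$ and zero at greater depth. Since $N_{\ell+1}\ge qN_\ell$,
$$\sum_{xy\in E(T)}\phi(x)\phi(y)=\sum_{\ell<R}\sqrt{N_{\ell+1}/N_\ell}\;\xi_\ell\xi_{\ell+1}\ge\sqrt q\cos\frac\pi{R+2}.\tag{4}$$

For each node $t$, take a covering map from $T$ onto the component of $t$ that sends the root to $t$. Let $f_i^t$ be the Euclidean norm of $\phi$ on the fiber over $i$. Equivalently,
$$(f_i^t)^2=\sum_{\ell\le R}\xi_\ell^2\,P_\ell(A)_{it}/N_\ell .$$
This expression is symmetric in $i$ and $t$. Hence $f^t$ and $v_i=(f_i^t)_t$ are unit vectors, with cardinality at most $\sum_{\ell\le R}N_\ell\le3q^R$.

The edges of $T$ over an edge $ij$ form a matching between the two fibers. By Cauchy–Schwarz, $\sum_{ij\in E}f_i^tf_j^t$ is at least the sum in (4). Also $|f^t|_1^2\le3q^R/n^2$. Summing $\frac2{dn}\sum_{ij\in E}f_i^tf_j^t-|f^t|_1^2$ over $t$ proves the claim. $\square$

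## C Proof of Theorem 4

**Splitting off the surplus edges.** Given a nonzero $f\ge0$, give edge $ij$ the weight $w_{ij}=f_if_j$. Scan the edges by decreasing weight, breaking ties in a fixed order. Keep an edge if every component of the kept graph would still have at most one cycle, and *reject* it otherwise.

Orient the kept edges so that each node has out-degree at most one. If $i\to j$, call $j$ the parent of $i$ and put $z_i=f_i-f_j/\sqrt q$. Put $z_i=0$ if $i$ has no parent. A node is *full* if it has one parent and $q$ children. Let $f^\circ$ be $f$ with its entries at full nodes set to zero. Define
$$\mathcal E(f)=\rho|f|_2^2-\frac2{dn}\sum_{e\text{ kept}}w_e,\qquad \mathcal X(f)=\frac2{dn}\sum_{e\text{ rejected}}w_e .$$
Both are homogeneous of degree two, and
$$\mathcal D(f)=\mathcal E(f)-\mathcal X(f)+|f|_1^2.\tag{5}$$
Expanding the squares gives
$$dn\,\mathcal E(f)=\sqrt q\sum_iz_i^2+\sum_i\Big(2\sqrt q-\sqrt q\,\mathrm{out}(i)-\frac{\mathrm{in}(i)}{\sqrt q}\Big)f_i^2 .$$
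The coefficient of $f_i^2$ is zero at full nodes and at least $1/\sqrt q$ at all others. Neither endpoint of a rejected edge is full. Therefore
$$|z|_2^2\le\frac2\rho\,\mathcal E(f),\qquad \mathcal X(f)\le|f^\circ|_2^2\le C\,\mathcal E(f).\tag{6}$$

The first lemma produces the constant $\kappa$.

**Lemma 8.** *For $\eta\in(0,1)$ and $L\ge L_1(d,\eta)$, the bound $s(f)\le q^L$ implies $\mathcal E(f)\ge(1-\eta)\kappa|f|_2^2/L^2$.*

*Proof.* Scale so that $|f|_2=1$, and suppose the conclusion fails. Put $\alpha=\pi\sqrt{1-\eta}$. By (6), $|z|_2\le\alpha/L$ and $|f^\circ|_2^2=O(L^{-2})$.

Fix $\omega\in(\alpha,\pi)$ and $\delta>0$ with $\omega(\frac12+\delta)<\frac\pi2$. Fix a smooth, compactly supported $\Theta$ that equals $\tan(\omega y)$ for $|y|\le\frac12+\delta$. These choices depend only on $\eta$, and the constants below may depend on them. For $a>0$, set
$$y(a)=\frac12+\frac1L\log_q\frac{a^2}{\max_if_i^2},\qquad\psi(a)=a^2\,\Theta(y(a)),$$
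and set $\psi(0)=0$. Then $\psi'(a)=2a\Theta(y(a))+O(a/L)$ and $\psi''=O(1)$.

Let $Y=y(f_i)$, where node $i$ is drawn with probability $f_i^2/n$. Always $Y\le\frac12$, and
$$\Pr(Y<-\tfrac12-\delta)\le s(f)\,q^{-(1+\delta)L}\le q^{-\delta L}.$$
Since $\Theta'=\omega(1+\Theta^2)$ on $|y|\le\frac12+\delta$, we get
$$\mathbb E\,\Theta'(Y)=\omega\big(1+\mathbb E\,\Theta(Y)^2\big)+O(q^{-\delta L}).\tag{7}$$

Now evaluate $\Sigma=\frac1n\sum_{i\to j}[\psi(f_i)-\psi(f_j/\sqrt q)]$ in two ways. First collect the terms by node. A full node contributes $(f_i^2/n)[\Theta(y(f_i))-\Theta(y(f_i)-1/L)]$, and the other nodes contribute $O(|f^\circ|_2^2)$ in total. Hence
$$\Sigma=L^{-1}\,\mathbb E\,\Theta'(Y)+O(L^{-2}).$$
Second, Taylor's formula on each edge and Cauchy–Schwarz give
$$\Sigma=\frac1n\sum_i\psi'(f_i)z_i+O(|z|_2^2)\le\frac{2\alpha}{L}\big(\mathbb E\,\Theta(Y)^2\big)^{1/2}+O(L^{-2}).$$
Thus $\mathbb E\,\Theta'(Y)\le\alpha(1+\mathbb E\,\Theta(Y)^2)+O(1/L)$. As $\alpha<\omega$, this contradicts (7) for large $L$. $\square$

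**Lemma 9.** *For $1\le p<2$, we have $|f|_p\le\frac{C}{2-p}\sqrt{\mathcal E(f)}$. In particular, $\mathcal E(f)>0$.*

*Proof.* Let $g_i=f_j/\sqrt q$ if $i\to j$, and $g_i=0$ if $i$ has no parent. Then $|g|_p\le|f|_p+|z|_p$. Each full node has $q$ children, so $|g|_p\ge q^{1/p-1/2}(|f|_p-|f^\circ|_p)$. Averaged norms increase with $p$, and therefore
$$(q^{1/p-1/2}-1)\,|f|_p\le|z|_2+\sqrt q\,|f^\circ|_2 .$$
The factor on the left is at least $(2-p)(\ln2)/4$. Now apply (6). $\square$

The next lemma is the only one that uses local sparsity.

**Lemma 10.** *For each $\eta>0$ there is $C_\eta$, depending only on $d$ and $\eta$, such that (3) implies $\mathcal X(f)\le\eta\,\mathcal E(f)+C_\eta|f|_1^2$.*

*Proof.* Scale so that $|f|_1=1$. Call a kept edge $i\to j$ *steep* if $f_i\le q^{-1/4}f_j$. Call all other edges, kept or rejected, *flat*. A flat kept edge has $z_i\ge(1-q^{-1/4})f_i$ and $w_{ij}\le q^{1/4}f_i^2\le Cz_i^2$. By (6),
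$$\sum_{e\text{ flat}}w_e\le Cn\,\mathcal E(f).\tag{8}$$

For $\tau>0$, let $E_\tau=\{e:w_e\ge\tau\}$. Let $\nu(\tau)$ and $b(\tau)$ count the rejected edges and the flat edges in $E_\tau$, respectively. Each edge of $E_\tau$ has an endpoint with $f_i\ge\sqrt\tau$, so $|E_\tau|\le dn/\sqrt\tau$.

*Step 1: rejected edges force a large subgraph.* Suppose $\nu(\tau)\ge1$. Among the components formed by the kept edges of $E_\tau$, take those that contain a cycle. Their union has equally many nodes and edges. By the greedy rule, it contains both endpoints of every rejected edge of $E_\tau$.

Add these rejected edges and repeatedly delete leaves. We obtain an edge set $W\subseteq E_\tau$ with minimum degree at least two, spanning exactly $|W|-\nu(\tau)$ nodes. This number is at most $dn/\sqrt\tau$. For $\tau\ge d^4$, condition (3) therefore gives
$$\nu(\tau)\le\frac{32d}{\ln\tau}\,|W|.\tag{9}$$

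*Step 2: each edge of $W$ is heavy or leads to a flat edge.* For each steep edge $e=(i\to j)$ of $W$, choose another edge $e'$ of $W$ at $i$. If $e'$ is steep, it points into $i$, because $i$ has only one parent. In that case $w_{e'}\le q^{-1/2}w_e$.

Start from any $e\in W$ and apply $e\mapsto e'$ up to $r$ times, stopping at the first flat edge. If no flat edge is met, then $w_e\ge q^{r/2}\tau$. Otherwise $e$ is flat, or it is among the first $r$ edges obtained by following parents from an endpoint of a flat edge of $W$. Each flat edge thus accounts for at most $2r+1$ starting edges, and
$$|W|\le(2r+1)\,b(\tau)+|E_{q^{r/2}\tau}|.\tag{10}$$

*Step 3: integration over $\tau$.* Fix $\gamma\in(0,1)$ and take $r=\lceil2\gamma\log_q\tau\rceil$. By (9) and (10), there is $\tau_0=\tau_0(d,\gamma)$ such that
$$\nu(\tau)\le C\gamma\,b(\tau)+|E_{\tau^{1+\gamma}}|\qquad(\tau\ge\tau_0),$$
with $C$ independent of $\gamma$. This also holds when $\nu(\tau)=0$. Integrating and using (8),
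$$\sum_{e\text{ rejected}}w_e=\int_0^\infty\nu(\tau)\,\mathrm d\tau\le dn\tau_0+C\gamma n\,\mathcal E(f)+\sum_ew_e^{1/(1+\gamma)} .$$
Let $p=2/(1+\gamma)\in(1,2)$. Since $w_{ij}^{p/2}\le(f_i^p+f_j^p)/2$, we obtain
$$\mathcal X(f)\le2\tau_0+C\gamma\,\mathcal E(f)+|f|_p^p .$$
By Lemma 9 and $p/2<1$, the last term is at most $\gamma\,\mathcal E(f)$ plus a constant depending on $d$ and $\gamma$. Choosing $\gamma$ small finishes the proof. $\square$

To remove the term $C_\eta|f|_1^2$, we separate the small entries of $f$ from the large ones.

**Lemma 11.** *For each $\eta>0$ there is $T_\eta$, depending only on $d$ and $\eta$, with the following property. Every nonzero $f\ge0$ can be written entrywise as $f^2=g^2+h^2$ with $g,h\ge0$ and*
$$\max_ih_i^2\le T_\eta\,\mathcal E(f),\qquad|g|_1^2\le\eta\,\mathcal E(f),\qquad\mathcal D(g)+\mathcal D(h)\le\mathcal D(f)+\eta\,\mathcal E(f).$$

*Proof.* Scale so that $\mathcal E(f)=1$, and let $M$ be a large integer. Define $\varphi(a)=0$ for $a\le\exp(2^M)$, $\varphi(a)=\pi/2$ for $a\ge\exp(2^{2M})$, and
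$$\varphi(a)=\frac{\pi}{2M}(\log_2\ln a-M)$$
in between. Set $g_i=f_i\sin\varphi(f_i)$ and $h_i=f_i\cos\varphi(f_i)$. Then $h_i\le\exp(2^{2M})$. By Lemma 9,
$$|g|_1\le\exp(-2^{M-1})\,|f|_{3/2}^{3/2}\le C\exp(-2^{M-1}).$$

The triangle inequality in $\mathbb R^2$ gives $|g|_1^2+|h|_1^2\le|f|_1^2$. Together with $1-\cos x\le x^2/2$, this yields
$$\mathcal D(g)+\mathcal D(h)-\mathcal D(f)\le\frac1{dn}\sum_{ij\in E}f_if_j\big(\varphi(f_i)-\varphi(f_j)\big)^2.\tag{11}$$
Consider a nonzero term with endpoint values $a>b$, and charge it to the endpoint with value $a$. Each node is charged at most $d$ times. Necessarily $\ln a>2^M$ and $\ln b<2^{2M}$.

*(When $b\le\sqrt a$.)* The term is at most $Ca^{3/2}\le C\exp(-2^{M-2})\,a^{7/4}$. By Lemma 9, these terms contribute $O(\exp(-2^{M-2}))$ to (11).

*(When $b>\sqrt a$.)* Here $\ln a<2^{2M+1}$ and $\varphi(a)-\varphi(b)\le5\ln(a/b)/(M\ln a)$. Since $\ln^2x\le x$ for $x\ge1$, the term is at most $25a^2/(M\ln a)^2$. Choose $\ell\in\{M,\dots,2M\}$ with $2^\ell<\ln a\le2^{\ell+1}$, and put $p_\ell=2-2^{-\ell}$. Then $a^2/\ln^2a\le\mathrm e^2\,4^{-\ell}a^{p_\ell}$. Lemma 9 gives $|f|_{p_\ell}^{p_\ell}\le C4^\ell$. Each of the $M+1$ values of $\ell$ therefore contributes $O(M^{-2})$.

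Thus (11) is $O(1/M)$, and a large enough $M$ proves the lemma. $\square$

**Completing the proof.** Scale so that $|f|_2=1$. We may assume $\mathcal D(f)\le\kappa/L^2$. Splitting any $h\ge0$ into its mean and the orthogonal part, the eigenvalue assumption gives
$$\mathcal D(h)\ge\rho|h|_1^2-L^{-3}|h|_2^2.\tag{12}$$
In particular, $|f|_1^2=O(L^{-2})$. By (5) and Lemma 10 with $\eta=\frac12$, we get $\mathcal E(f)\le C_1L^{-2}$, where $C_1$ depends only on $d$.

Fix $\eta\in(0,\frac12)$ and take $C_\eta$ from Lemma 10. Split $f$ by Lemma 11 with parameter $\eta'=\eta/(1+C_\eta)$. For large $L$,
$$|g|_2^2\ge1-T_{\eta'}C_1L^{-2}\ge1-\eta .$$
Since $g\le f$, this gives $s(g)\le2s(f)\le q^{L+1}$. Apply (12) to $h$. Apply (5) and Lemmas 10 and 8 to $g$, with its own kept and rejected edges. We obtain
$$\begin{aligned}\mathcal D(f)&\ge\mathcal D(g)+\mathcal D(h)-\eta'\mathcal E(f)\\&\ge(1-\eta)\,\mathcal E(g)-(1+C_\eta)\,\eta'\mathcal E(f)-L^{-3}\\&\ge\frac{(1-\eta)^3\kappa}{(L+1)^2}-\frac{\eta C_1}{L^2}-L^{-3}.\end{aligned}$$
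Choosing $\eta$ small and then $L_0$ large proves Theorem 4. $\square$

## D Proof of Theorem 1

**Local sparsity.** We first check by a standard union bound that (3) holds whp. It is automatic for $|S|>n/\mathrm e$, since $|E(S)|\le d|S|/2$. For $s\le n/\mathrm e$, let $u$ be the least integer exceeding $s+8ds/\ln(\mathrm en/s)$.

In the configuration model, a fixed set of $s$ nodes spans at least $u$ edges with probability at most $2^{ds}(s/n)^u$. Indeed, there are at most $2^{ds}$ ways to choose one half-edge from each of $u$ such edges. When their partners are exposed in turn, each lies in the set with conditional probability at most $s/n$.

We have $u-s\ge1$ and $\ln(n/s)\ge\frac12\ln(\mathrm en/s)$. The union bound over sets of size $s$ is therefore at most
$$(\mathrm e2^d)^s(s/n)^{u-s}\le(\mathrm e2^d)^s\,\mathrm e^{-2ds}\sqrt{s/n}\le\mathrm e^{-s}\sqrt{s/n}.$$
The sum over $s$ is $O(n^{-1/2})$.

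From now on assume (1), (3) and the conclusion of Proposition 2. None of these events depends on $k$. Write $L=\log_q\min(k,n)$ and assume $\varepsilon<1$.

**Upper bound on $Q_k$.** Let $V$ have cardinality at most $k$, and discard its zero rows. The weights $\mu_t=|f^t|_2^2$ sum to one. Every entry of $V$ is at most one, so
$$\sum_t\mu_t\,s(f^t)\le\frac1n\sum_t\operatorname{card}(f^t)\le k .$$
The same weighted sum is at most $n$, because $s(f^t)\le n$.

Apply Theorem 4 to $f^t$ with accuracy $\varepsilon/2$ and length parameter $L_0+\log_qs(f^t)$. This parameter is at most $L_0+\log_qn$, so (1) supplies the eigenvalue assumption for large $n$. The function $s\mapsto(L_0+\log_qs)^{-2}$ is convex and decreasing on $[1,\infty)$. By (2) and Jensen's inequality,
$$\rho-Q(V)\ge\sum_t\frac{(1-\varepsilon/2)\,\kappa\,\mu_t}{(L_0+\log_qs(f^t))^2}\ge\frac{(1-\varepsilon/2)\,\kappa}{(L_0+L)^2}.$$

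**Lower bound on $Q_k$.** For large $L$, Proposition 3 applies with $R=\lfloor L-\sqrt L\rfloor$ and gives
$$\rho-Q_k\le\frac{\kappa}{(R+2)^2}+3q^{-\sqrt L}\le\frac{(1+\varepsilon/2)\,\kappa}{L^2}.$$

Finally, $L^2|Q_{\rm SDP}-\rho|=O(n^{-1/600}\log^2n)$ uniformly in $k$. Taking $k_0$ large completes the proof. $\square$

## E Proofs of Theorem 5 and Corollary 6

**Concavity of $H$.** For $x=1/\cosh u$ with $u>0$, we have $H'(x)=u^2-2u\coth u$. The derivative of this expression in $u$ is $2\coth u\,(u\coth u-1)>0$. Since $x$ decreases with $u$, the continuous function $H$ is concave on $[0,1]$.

**The construction.** Put $M=\ln^6k$ and $\Lambda=\ln(k/(2M))$. Let $w(x)=\sqrt{2/\Lambda}\,\sin(\pi x/\Lambda)$ on $[0,\Lambda]$ and zero elsewhere. Then $\int w^2=1$ and $\int(w')^2=\pi^2/\Lambda^2$.

For each original coordinate $t$, draw an independent unit-rate Poisson process on $(0,\infty)$, shared by all nodes. Each point $s$ of the process for $t$ is a new coordinate, with
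$$y_i(t,s)=\frac{v_{it}}{\sqrt s}\;w\Big(\ln\frac{s}{Mv_{it}^2}\Big),$$
read as zero if $v_{it}=0$. Almost surely, only finitely many new coordinates are used. If $1\le\operatorname{card}(y_i)\le k$, set $u_i=y_i/\|y_i\|$. Otherwise let $u_i$ be a new basis vector.

**Normalization.** The cardinality of $y_i$ is Poisson with mean at most $M\mathrm e^\Lambda=k/2$. By Chebyshev's inequality, it exceeds $k$ with probability at most $2/k$. The mean and variance formulas for Poisson sums give
$$\mathbb E\|y_i\|^2=1,\qquad\operatorname{Var}\|y_i\|^2\le\frac4{\Lambda^2}\sum_{t:\,v_{it}>0}v_{it}^4\int_{Mv_{it}^2}^\infty\frac{\mathrm ds}{s^2}=\frac4{\Lambda^2M}.$$
In every case,
$$\|u_i-y_i\|\le\big|1-\|y_i\|^2\big|+2\cdot\mathbf 1[\operatorname{card}(y_i)>k].$$
Hence $\mathbb E\|u_i-y_i\|^2=O(1/M)$. By Cauchy–Schwarz, $|\mathbb E\,u_i^Tu_j-\mathbb E\,y_i^Ty_j|=O(\ln^{-3}k)$.

**Inner products.** Let $K(\tau)=\int w(x)w(x+\tau)\,\mathrm dx$. Then
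$$0\le1-K(\tau)=\frac12\int\big(w(x+\tau)-w(x)\big)^2\mathrm dx\le\frac{\pi^2\tau^2}{2\Lambda^2}.$$
Summing over the common support of $v_i$ and $v_j$, with $\tau_t=2\ln(v_{it}/v_{jt})$, we have
$$\mathbb E\,y_i^Ty_j=\sum_tv_{it}v_{jt}K(\tau_t).$$
On the union of the supports, put $\mu_t=(v_{it}^2+v_{jt}^2)/2$ and $x_t=v_{it}v_{jt}/\mu_t$. The $\mu_t$ sum to one. On the common support $x_t=1/\cosh(\tau_t/2)$, and elsewhere $x_t=0$. By concavity,
$$0\le v_i^Tv_j-\mathbb E\,y_i^Ty_j\le\frac{2\pi^2}{\Lambda^2}\sum_t\mu_tH(x_t)\le\frac{2\pi^2}{\Lambda^2}H(v_i^Tv_j).$$
Since $H$ is bounded and $\Lambda=\ln k-O(\ln\ln k)$, Theorem 5 follows. $\square$

**Proof of Corollary 6.** Write $Q(V)=a-b$, where $a$ is the average of $v_i^Tv_j$ with weights $a_{ij}/(2m)$ and $b\ge0$ is its average with weights $d_id_j/(2m)^2$. By Theorem 5 and concavity,
$$Q_k\ge Q(V)-\frac{2\pi^2H(a)}{\ln^2k}-2\varepsilon_k .$$
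Since $a\ge Q(V)$, letting $Q(V)\to Q_\infty$ gives, for every graph,
$$Q_\infty-Q_k\le\frac{2\pi^2}{\ln^2k}\max_{Q_\infty\le x\le1}H(x)+2\varepsilon_k.\tag{13}$$

By the formula for $H'$, we have $H'(\rho_d)\le0$ exactly when $\ln q\le4(q+1)/(q-1)$. This holds for $d\le63$ and fails for $d=64$. So for $d\le63$, the function $H$ is decreasing on $[\rho_d,1]$. The upper bound in (a) now follows from (13) and continuity. The claims about $G_{n,d}$ follow from Proposition 2 and from Theorem 1, applied at $k$ and at $\infty$.

For (b), the lower bound is the case $d=63$ of (a), since
$$2\pi^2H(\rho_{63})=\frac{\pi^2\sqrt{62}\,\ln^262}{63}=21.0112\ldots$$
The maximizer of $H$ lies in $[\rho_{64},\rho_{63}]$, an interval of length less than $0.002$, and $|H'(\rho_{63})|<0.005$. By concavity, $\max H\le H(\rho_{63})+10^{-5}$. Thus $2\pi^2\max H<21.012$, and (13) gives the upper bound. $\square$
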